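\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\par\noindent{\bf Proof:}}{~$\dashv$\par\medskip}
\def\LIK{\mathbf{LIK}}
\def\LIS{\mathbf{LIS}}
\def\BW{\mathbf{BW}}
\def\bw{\mathbf{bw}}
\def\Lg{\mathbf{L}}
\def\Min{\mathtt{Min}}
\def\Max{\mathtt{Max}}
\def\pr{\mathtt{par}}
\def\pt{\mathtt{ptr}}
\def\id{\mathrm{id}}
\def\T{\mathcal{T}}
\def\M{\mathcal{M}}
\begin{document}
\title{Intuitionistic modal logic $\LIK4$ is decidable in width $1$ and undecidable in every greater finite width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
$\LIK4$, the intuitionistic modal logic of the transitive, downward confluent and forward confluent frames, is known to be decidable.
We study the logic of those among these frames whose modal relation has width at most $n$.
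For $n=1$, it is finitely axiomatizable, has the finite frame property and is decidable.
For every $n\geq2$, it is undecidable and lacks the finite frame property, and so does the extension of $\LIK4$ by Fine's axiom of width $n$.
The same results hold for reflexive frames.
\end{abstract}

\noindent
Decidability. Undecidability. Finite frame property. Linear frames. Bounded width.

\section{Introduction}

In the frames $(W,\leq,R)$ of $\LIK4$, the modal relation $R$ is transitive and the intuitionistic preorder $\leq$ is a bisimulation for $R$.
Balbiani, Gencer and Tinchev~\cite{BGT} showed that $\LIK4$ has the finite frame property and is decidable.
Its reflexive version is treated in~\cite{BDFM}.
Classically, the finite frame property of $\mathbf{K4}$ survives every bound on the width of $R$~\cite{Fine1,Fine2}.
We show that for $\LIK4$, it survives exactly one such bound.

Let $\Lg_n$ be the logic of the frames of $\LIK4$ in which $R$ has width at most $n$.
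\begin{itemize}
\item The logic $\Lg_1$ of linear frames is axiomatized by adding three axioms to $\LIK4$. It has the finite frame property and is decidable (Propositions~\ref{p:ffp} and~\ref{p:dec}).
\item For $n\geq2$, every logic lying between $\LIK4$ plus Fine's axiom $\bw_n$ and the logic of the finite frames in which $R$ is a partial order of width at most $n$ is undecidable. If it is recursively enumerable, it lacks the finite frame property (Proposition~\ref{p:undec}). This covers $\Lg_n$.
\end{itemize}
Both statements also apply to the logics of the corresponding reflexive frames.
We obtain no complexity bound for $\Lg_1$, and we do not claim that $\bw_n$ axiomatizes $\Lg_n$ over $\LIK4$.

The construction of~\cite{BGT} moves a whole tree of $\leq$-related worlds along $R$ at once, and opens a new $R$-branch for each modal demand.
A bound on the width forbids this, so that different demands have to be met by the same worlds.
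In width $1$, we control the resulting interference by means of the subword order.
In width $2$, an upper world can be forced to have a single future that copies two different futures of a lower world.
Several upper worlds then compare two words in several ways, as in Post's correspondence problem.

Sections~\ref{s:not} and~\ref{s:lab} contain the combinatorial tools.
Sections~\ref{s:sem} and~\ref{s:ax} present the logics.
Sections~\ref{s:can}--\ref{s:ffp} deal with width $1$ and Sections~\ref{s:mach}--\ref{s:undec} with the greater widths.

\section{Some notations}\label{s:not}

Let $R$ be a binary relation on a set $X$.
We write $R^{=}$, $R^{+}$ and $R^{\star}$ for its reflexive, transitive and reflexive-transitive closures.
When $xRy$, we say that $x$ {\em sees} $y$, or that $y$ is a {\em successor} of $x$.
The set of successors of $x$ is $R(x)$.
An element $y$ of a set $Y\subseteq X$ is {\em last} in $Y$ if $y'R^{=}y$ for all $y'\in Y$.

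The relation $R$ has {\em width at most $n$} if for all $x$ and all $y_0,\ldots,y_n\in R(x)$, there are $i\neq k$ such that $y_iR^{=}y_k$.
It is {\em linear} if it has width at most $1$.

A {\em bisimulation} for $R$ is a relation $Z$ on $X$ such that whenever $xZy$,
\begin{description}
\item[(forth)] for all $x'\in R(x)$, there is $y'\in R(y)$ with $x'Zy'$,
\item[(back)] for all $y'\in R(y)$, there is $x'\in R(x)$ with $x'Zy'$.
\end{description}

\begin{lemma}\label{l:closure}
If $E$ is linear then so is $E^{+}$.
\end{lemma}
\begin{proof}
Let $uEt$ and $u=x_0Ex_1E\cdots Ex_k$.
By induction on $i$, either $x_iEt$ or $tE^{\star}x_i$: indeed, if $x_iEt$ then $x_{i+1}Et$ or $tE^{=}x_{i+1}$ by linearity.
So $t$ is $E^{\star}$-comparable with every $x\in E^{\star}(u)$.
This extends to all $t\in E^{\star}(u)$ by induction on the length of a path from $u$ to $t$.
For if $uEu'E^{\star}t$, then either $xE^{\star}u'E^{\star}t$, or $x\in E^{\star}(u')$ and the induction hypothesis applies.
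\end{proof}

\section{Labelled structures}\label{s:lab}

Let $\Sigma$ be a finite set.
In this section, words are finite words over the alphabet $\wp(\Sigma)$.
A {\em subword} is obtained by deleting letters.
An {\em ideal} is a nonempty set of words that is closed under subwords and in which any two words are subwords of a third.
A {\em product} is a concatenation of finitely many languages, each of the form $\{\varepsilon,a\}$ with $a$ a letter or $Y^{*}$ with $Y$ a nonempty set of letters.

\begin{lemma}\label{l:ideals}
Every ideal is a product. For every infinite sequence $I_0,I_1,\ldots$ of ideals, there are $k<l$ such that $I_k\subseteq I_l$.
\end{lemma}
\begin{proof}
Every subword-closed language is a finite union of products~\cite{ACBJ}.
If an ideal differed from each of these products, a common superword of words missing from them would belong to none.
For the second claim, there are only finitely many possible factors.
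By Higman's Lemma~\cite{Higman}, for some $k<l$, the list of factors of $I_k$ is a subsequence of that of $I_l$.
Since all factors contain $\varepsilon$, we get $I_k\subseteq I_l$.
\end{proof}

A {\em labelled structure} is a triple $(X,S,\lambda)$ where $S$ is a transitive linear relation on $X$ and $\lambda:X\to\wp(\Sigma)$.
A bisimulation $Z$ for $S$ is {\em monotone} if $xZy$ implies $\lambda(x)\subseteq\lambda(y)$.
The largest monotone bisimulation is a preorder, denoted $\sqsubseteq$.

For $x\in X$, let $I(x)$ be the set of all words $\lambda(x_1)\cdots\lambda(x_m)$ where $m\geq0$ and $xSx_1S\cdots Sx_m$.
We say that $x$ {\em carries} the word $a_1\cdots a_m$ if there is a chain $xSx_1S\cdots Sx_m$ with $a_i\subseteq\lambda(x_i)$ for all $i$.
It carries a set of words if it carries each of them.
By transitivity, the set of words carried by $x$ is closed under subwords.
The structure is {\em saturated} if for all letters $a$, all ideals $I$ and all $x$ carrying $aI$, some $x'\in S(x)$ with $a\subseteq\lambda(x')$ carries $I$.

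\begin{lemma}\label{l:finsat}
Each $I(x)$ is an ideal. Every finite labelled structure is saturated.
\end{lemma}
\begin{proof}
The set $I(x)$ is subword-closed by transitivity.
We find a common superword of two nonempty words $\lambda(x_1)w$ and $\lambda(y_1)w'$ of $I(x)$ by induction on their total length, $x_1$ and $y_1$ being the first elements of the corresponding chains.
By linearity, we may assume $x_1S^{=}y_1$.
Apply the induction hypothesis at $x_1$, to $w$ and $w'$ if $x_1=y_1$, and to $w$ and $\lambda(y_1)w'$ otherwise.
Then prefix the result with $\lambda(x_1)$.

Suppose the structure is finite and each $x'\in S(x)$ with $a\subseteq\lambda(x')$ fails to carry some word of $I$.
Let $w\in I$ be a common superword of these words.
Then $x$ does not carry $aw$.
\end{proof}

The next lemma shows that, thanks to linearity, the forth condition reduces to a comparison of subwords.

\begin{lemma}\label{l:crit}
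In a saturated labelled structure, $x\sqsubseteq y$ as soon as
\begin{enumerate}
\item $\lambda(x)\subseteq\lambda(y)$,
\item $y$ carries $I(x)$,
\item for all $y'\in S(y)$, there is $x'\in S(x)$ with $x'\sqsubseteq y'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Z$ be the set of pairs satisfying (1)--(3).
We show that $Z\cup{\sqsubseteq}$ is a monotone bisimulation.
Only the forth condition for $Z$ needs an argument.
Let $xZy$ and $xSx'$.
Since $y$ carries $\lambda(x')I(x')$, there is $y'\in S(y)$ such that $(x',y')$ satisfies (1) and (2).
If it satisfies (3), we are done.

Otherwise, some $y''\in S(y')$ is $\sqsubseteq$-above no successor of $x'$.
By (3) for $(x,y)$, there is $x''\in S(x)$ with $x''\sqsubseteq y''$.
As $x'$ does not see $x''$, linearity gives $x''S^{=}x'$.
Hence $x'\sqsubseteq y'''$ for some $y'''$ with $y''S^{=}y'''$, and $y'''\in S(y)$.
\end{proof}

\section{Syntax and relational semantics}\label{s:sem}

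Formulas are built from atoms with $\rightarrow$, $\top$, $\bot$, $\wedge$, $\vee$, $\square$ and $\lozenge$.

In this note, a {\em frame} is a triple $(W,\leq,R)$ where $W$ is nonempty, $R$ is a transitive relation on $W$, and $\leq$ is a preorder on $W$ that is a bisimulation for $R$.
The forth and back conditions for $\leq$ are called {\em forward confluence} and {\em downward confluence}.
Reflexivity, linearity and width of a frame refer to $R$.

A {\em model} adds a valuation assigning a $\leq$-upward closed set to each atom.
The clauses for atoms, $\top$, $\bot$, $\wedge$ and $\vee$ are the usual ones, and
\begin{itemize}
\item $x\models A\rightarrow B$ iff every $y\geq x$ satisfying $A$ satisfies $B$,
\item $x\models\square A$ iff every $y\in R(x)$ satisfies $A$,
\item $x\models\lozenge A$ iff some $y\in R(x)$ satisfies $A$.
\end{itemize}
Truth is preserved upward along $\leq$ ({\em heredity}).
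Validity in a frame is defined as usual.
A logic has the {\em finite frame property} if each formula outside it is refuted in a finite frame validating it.

These truth conditions go back to Bo\v{z}i\'{c} and Do\v{s}en~\cite{BD} and are studied in~\cite{BGGO}.
Fischer Servi's logics $\mathbf{IK4}$ and $\mathbf{IS4}$ rest on a different pair of confluence conditions; see~\cite{FD,GKMS,Piazza} for their decidability.
Linear time is also combined with intuitionistic logic in~\cite{BDF}, and with expanding domains in~\cite{GKWZ}.
There, all the worlds at a given moment advance through the same sequence of later moments.
Our linear frames impose no such synchronization.

\section{Axiomatization}\label{s:ax}

A {\em logic} is a set of formulas containing intuitionistic propositional logic and the axioms
\[
\begin{array}{llll}
(\mathbf{C}\square)&\square p\wedge\square q\rightarrow\square(p\wedge q)&(\mathbf{C}\lozenge)&\lozenge(p\vee q)\rightarrow\lozenge p\vee\lozenge q\\
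(\mathbf{N}\square)&\square\top&(\mathbf{N}\lozenge)&\lozenge\bot\rightarrow\bot\\
(4\square)&\square p\rightarrow\square\square p&(4\lozenge)&\lozenge\lozenge p\rightarrow\lozenge p\\
(\mathbf{Ad})&\square(p\vee q)\rightarrow\lozenge p\vee\square q&(\mathbf{Af})&\lozenge(p\rightarrow q)\rightarrow(\square p\rightarrow\lozenge q)
\end{array}
\]
and closed under substitution, modus ponens and the monotonicity rules, which infer $\square A\rightarrow\square B$ and $\lozenge A\rightarrow\lozenge B$ from $A\rightarrow B$.
The least logic is $\LIK4$.
It consists exactly of the formulas valid in all frames~\cite[Proposition~1]{BGT}.
By monotonicity and $(\mathbf{Af})$, it contains $\square p\wedge\lozenge q\rightarrow\lozenge(p\wedge q)$.

Let $\LIK4.3$ be the least logic containing
\begin{description}
\item[$(3\lozenge)$] $\lozenge p\wedge\lozenge q\rightarrow\lozenge(p\wedge q)\vee\lozenge(p\wedge\lozenge q)\vee\lozenge(q\wedge\lozenge p)$,
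\item[$(3\square)$] $\square(p\vee q)\wedge\square(p\vee\square q)\wedge\square(q\vee\square p)\rightarrow\square p\vee\square q$,
\item[$(3\lozenge\square)$] $\lozenge(p\wedge\square q)\rightarrow\square(p\vee q\vee\lozenge p)$.
\end{description}
Let $\LIS4.3$ be its extension by $\square p\rightarrow p$ and $p\rightarrow\lozenge p$.
Let $\LIK4\BW_n$ be the least logic containing Fine's axiom~\cite{Fine1}
\[
(\bw_n)\qquad\bigwedge_{0\leq i\leq n}\lozenge p_i\ \rightarrow\bigvee_{0\leq i\neq k\leq n}\lozenge(p_i\wedge(p_k\vee\lozenge p_k)).
\]

\begin{lemma}[Soundness]\label{l:sound}
$\LIK4.3$ is valid in all linear frames, $\LIS4.3$ in all reflexive linear frames, and $\LIK4\BW_n$ in all frames of width at most $n$.
\end{lemma}
\begin{proof}
The rules preserve validity in a frame.
A failure of $(3\lozenge)$, $(3\square)$ or $(3\lozenge\square)$ produces two successors $t,t'$ of a world, and each of $t=t'$, $tRt'$ and $t'Rt$ is contradictory.
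The remaining axioms are immediate.
\end{proof}

\section{Canonical model}\label{s:can}

Until the end of Section~\ref{s:ffp}, $\Lg$ is $\LIK4.3$ or $\LIS4.3$, and $A$ is a formula outside $\Lg$.
Let $\Sigma$ be the set of subformulas of $A$.
Let $D$ be the closure of $\Sigma\cup\{\top,\bot\}$ under $\wedge$, $\vee$, $\square$ and $\lozenge$.

A pair $(\Gamma,\Delta)$ of subsets of $D$ is {\em consistent} if $\Lg$ contains no formula $\bigwedge\Gamma'\rightarrow\bigvee\Delta'$ with $\Gamma'\subseteq\Gamma$ and $\Delta'\subseteq\Delta$ finite.
A {\em point} is a set $u\subseteq D$ such that $(u,D\setminus u)$ is consistent.
Let $W_c$ be the set of points and put $\lambda(u)=u\cap\Sigma$.
We use the following standard facts.
\begin{itemize}
\item For each consistent pair $(\Gamma,\Delta)$, some point contains $\Gamma$ and is disjoint from $\Delta$.
\item Membership in a point respects $\top$, $\bot$, $\wedge$, $\vee$ and the implications of $\Lg$.
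\item Unions and intersections of nonempty chains of points are points.
\item If $B\rightarrow C\in\Sigma\setminus u$ then some point $v\supseteq u$ contains $B$ and omits $C$.
\end{itemize}

For a point $u$, put $u^{\square}=\{B\in D:\square B\in u\}$ and $u^{\lozenge}=\{B\in D:\lozenge B\in u\}$.
The set $u^{\square}$ is closed under finite conjunctions, and $D\setminus u^{\lozenge}$ under finite disjunctions.
The usual canonical relation, as in Dunn's positive modal logic~\cite{Dunn}, links $u$ to all points between $u^{\square}$ and $u^{\lozenge}$.
To obtain a linear relation, we start from the extremal ones only.

Let $\Min(u)$ be the set of the $\subseteq$-minimal points among those containing $u^{\square}$.
Let $\Max(u)$ be the set of the $\subseteq$-maximal points among those contained in $u^{\lozenge}$.
By Zorn's Lemma, every point containing $u^{\square}$ contains a member of $\Min(u)$, and every point contained in $u^{\lozenge}$ is contained in a member of $\Max(u)$.

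\begin{lemma}\label{l:ext}
Let $u$ be a point.
\begin{enumerate}
\item If $t\in\Min(u)$ and $B\in t$ then $\square(B\vee C)\in u$ for some $C\in D\setminus t$.
\item If $t\in\Max(u)$ and $B\in D\setminus t$ then $\lozenge(B\wedge C)\notin u$ for some $C\in t$.
\item If $t\in\Min(u)\cup\Max(u)$ then $u^{\square}\subseteq t\subseteq u^{\lozenge}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) By minimality, $(u^{\square},(D\setminus t)\cup\{B\})$ is inconsistent.
So $B'\rightarrow B\vee C\in\Lg$ for some $B'\in u^{\square}$ and $C\in D\setminus t$. Apply monotonicity.

(2) By maximality, $(t\cup\{B\},D\setminus u^{\lozenge})$ is inconsistent.
So $B\wedge C\rightarrow B'\in\Lg$ for some $C\in t$ and $B'\in D\setminus u^{\lozenge}$. Apply monotonicity.

(3) In the situation of (1), $\square C\notin u$, hence $\lozenge B\in u$ by $(\mathbf{Ad})$.
In the situation of (2), $\lozenge C\in u$, hence $\square B\notin u$ because $\square B\wedge\lozenge C\rightarrow\lozenge(B\wedge C)\in\Lg$.
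\end{proof}

Put $uEt$ if $t\in\Min(u)\cup\Max(u)$, or if $t=u$ and $\Lg=\LIS4.3$.
Let $S=E^{+}$.
If $u^{\square}\subseteq t\subseteq u^{\lozenge}$, then $(4\square)$ and $(4\lozenge)$ give $u^{\square}\subseteq t^{\square}$ and $t^{\lozenge}\subseteq u^{\lozenge}$.
By Lemma~\ref{l:ext} and induction, therefore,
\begin{equation}\label{e:S}
uSt\quad\text{implies}\quad u^{\square}\subseteq t\subseteq u^{\lozenge},\quad u^{\square}\subseteq t^{\square}\quad\text{and}\quad t^{\lozenge}\subseteq u^{\lozenge}.
\end{equation}

\begin{lemma}\label{l:lin}
$S$ is linear.
\end{lemma}
\begin{proof}
By Lemma~\ref{l:closure}, it is enough to show that $E$ is linear.
For a contradiction, let $t,t'\in E(u)$ be distinct, with neither $tEt'$ nor $t'Et$.
Both differ from $u$, so both are in $\Min(u)\cup\Max(u)$.
By~(\ref{e:S}), a member of $\Min(u)$ containing $t^{\square}$ is in $\Min(t)$, and a member of $\Max(u)$ contained in $t^{\lozenge}$ is in $\Max(t)$.
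The same goes for $t'$.

{\bf Case $t,t'\in\Max(u)$.}
Then $t'\not\subseteq t$, $t'\not\subseteq t^{\lozenge}$ and $t\not\subseteq t'^{\lozenge}$.
Taking a conjunction, we find $B'\in t'$ with $B',\lozenge B'\notin t$.
Let $B\in t$ be such that $\lozenge B\notin t'$.
Lemma~\ref{l:ext}(2) gives $C_1,C_2\in t$ and $C_3\in t'$ such that $u$ contains none of $\lozenge(B'\wedge C_1)$, $\lozenge(\lozenge B'\wedge C_2)$ and $\lozenge(\lozenge B\wedge C_3)$.
For $p=B\wedge C_1\wedge C_2$ and $q=B'\wedge C_3$, the point $u$ contains the antecedent of $(3\lozenge)$ and omits its consequent.

{\bf Case $t,t'\in\Min(u)$.}
Then $t\not\subseteq t'$, $t^{\square}\not\subseteq t'$ and $t'^{\square}\not\subseteq t$.
Taking a disjunction, we find $B'\notin t'$ with $B',\square B'\in t$.
Let $B\notin t$ be such that $\square B\in t'$.
Lemma~\ref{l:ext}(1) gives $C_1,C_2\notin t$ and $C_3\notin t'$ such that $u$ contains $\square(B'\vee C_1)$, $\square(\square B'\vee C_2)$ and $\square(\square B\vee C_3)$.
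For $p=B\vee C_1\vee C_2$ and $q=B'\vee C_3$, the point $u$ contains the antecedent of $(3\square)$ and omits its consequent.

{\bf Case $t\in\Max(u)$ and $t'\in\Min(u)$.}
Then $t\not\subseteq t'$, $t\not\subseteq t'^{\lozenge}$ and $t^{\square}\not\subseteq t'$.
Choose $B\in t$ with $B,\lozenge B\notin t'$, and $C\notin t'$ with $\square C\in t$.
Then $\lozenge(B\wedge\square C)\in u$ and $\square(B\vee C\vee\lozenge B)\notin u$, against $(3\lozenge\square)$.
\end{proof}

Thus $(W_c,S,\lambda)$ is a labelled structure.

\begin{lemma}\label{l:can}
\begin{enumerate}
\item For all points $u$ and all $B\in D$, $\square B\in u$ iff all $t\in S(u)$ contain $B$, and $\lozenge B\in u$ iff some $t\in S(u)$ contains $B$.
\item On $W_c$, the relations $\sqsubseteq$ and $\subseteq$ coincide.
\item $(W_c,S,\lambda)$ is saturated.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) If $\square B\notin u$ then $(u^{\square},\{B\})$ is consistent, so some member of $\Min(u)$ omits $B$.
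If $\lozenge B\in u$ then $(\{B\},D\setminus u^{\lozenge})$ is consistent, so some member of $\Max(u)$ contains $B$.
The rest follows from~(\ref{e:S}).

(2) Let $u\subseteq v$.
A successor of $u$ is contained in $v^{\lozenge}$, hence in a member of $\Max(v)$.
A successor of $v$ contains $u^{\square}$, hence a member of $\Min(u)$.
So $\subseteq$ is a monotone bisimulation.
Conversely, by (1) and induction on the construction of $B\in D$ from $\Sigma$, if $u\sqsubseteq v$ and $B\in u$ then $B\in v$.

(3) Put $B_{\varepsilon}=\top$ and $B_{aw}=\lozenge(\bigwedge a\wedge B_w)$.
By (1), a point carries $w$ iff it contains $B_w$.
Let $u$ carry $aI$, and put $\Gamma=a\cup\{B_w:w\in I\}$.
Finitely many words of $I$ have a common superword in $I$, so each finite subset of $\Gamma$ is contained in a successor of $u$.
Hence $(\Gamma,D\setminus u^{\lozenge})$ is consistent, and $\Gamma$ is contained in a member of $\Max(u)$.
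\end{proof}

The next lemma adapts an argument of Fine~\cite{Fine1}; see also~\cite[Lemma~2.4]{KWZ}.

\begin{lemma}\label{l:noeth}
There is no infinite sequence $u_0Su_1Su_2\cdots$ of pairwise distinct points.
Consequently, every nonempty subset of a set $S(u)$ has a last element.
\end{lemma}
\begin{proof}
Suppose there is such a sequence.
Let $X_k$ be the set of points $t$ such that $u_kS^{=}t$ and $tSu_l$ for some $l$.
The finite sets $\lambda(X_k)$ decrease, so they are constant from some $k$ on.
Put $X=X_k$.
Each point of $X$ sees all $u_l$ with $l$ large, hence it sees points of $X$ with every label in $\lambda(X)$.
By linearity, a successor of a point of $X$ that lies outside $X$ is seen by all $u_l$ with $l>k$, hence by all points of $X$.
So the union of the identity with $\{(t,t')\in X^2:\lambda(t)=\lambda(t')\}$ is a symmetric monotone bisimulation.
By Lemma~\ref{l:can}(2), $\lambda$ is injective on $X$.
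This is impossible, since $X$ is infinite.

By linearity, a nonempty subset of $S(u)$ without a last element would contain such a sequence.
\end{proof}

\begin{lemma}\label{l:G}
Every point $u$ has a finite set $G(u)\subseteq S(u)$ such that $u$ carries $I(u)$ by means of chains in $G(u)$, and for each $\square B\in\Sigma\setminus u$, some member of $G(u)$ omits $B$.
\end{lemma}
\begin{proof}
The second requirement needs finitely many points, by Lemma~\ref{l:can}(1).
For the first, we show that a point $u$ carrying a product $I$ does so by means of finitely many points.
This suffices by Lemmas~\ref{l:ideals} and~\ref{l:finsat}.
Products are ideals, and we use induction on the number of factors.
The case $I=\{\varepsilon\}$ is trivial.

If $I=\{\varepsilon,a\}I'$, saturation gives $t\in S(u)$ with $a\subseteq\lambda(t)$ that carries $I'$.
Add $t$ to a finite set that works for $t$ and $I'$.

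If $I=Y^{*}I'$, then $aI\subseteq I$ for all $a\in Y$.
By saturation, some successor of $u$ carries $I$. Let $t$ be last among these successors.
By saturation again, for each $a\in Y$, some $t_a\in S(t)$ with $a\subseteq\lambda(t_a)$ carries $I$.
Then $t_aS^{=}t$, so $t_aSt_b$ for all $a,b\in Y$.
Add the points $t_a$ to a finite set that works for $t$ and $I'$.
\end{proof}

\section{Maximality}\label{s:max}

As in~\cite{BGT}, implications will be refuted at maximal worlds.
Here, a point $u$ is {\em maximal} if no point properly containing $u$ has the label $\lambda(u)$.
By Zorn's Lemma, every point is contained in a maximal point with the same label.

The next lemma plays the part that the finiteness of labelled trees up to mutual embedding plays in~\cite{BGT}.

\begin{lemma}\label{l:max}
There is no infinite sequence of pairwise distinct maximal points such that $u_0^{\square}\subseteq u_1^{\square}\subseteq u_2^{\square}\subseteq\cdots$.
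\end{lemma}
\begin{proof}
Passing to a subsequence, we may assume that all $u_k$ have the same label.
By Lemma~\ref{l:ideals}, $I(u_k)\subseteq I(u_l)$ for some $k<l$.
Each successor of $u_l$ contains $u_k^{\square}$, hence a member of $\Min(u_k)$.
Lemmas~\ref{l:crit} and~\ref{l:can} give $u_k\subseteq u_l$.
By maximality, $u_k=u_l$.
\end{proof}

Let $\Gamma$ be a set of the form $u^{\square}$.
The set $\Min(u)$ depends only on $\Gamma$, and we denote it $\Min_\Gamma$.
Put
\begin{itemize}
\item $M(\Gamma)=\{v:v\text{ is maximal and }v^{\square}=\Gamma\}$,
\item $K(\Gamma)=\{z\in\Min_\Gamma:z^{\square}=\Gamma\}$,
\item $T(\Gamma)=\{t:zS^{=}t\text{ for some }z\in\Min_\Gamma\}$.
\end{itemize}
Every point $u$ with $u^{\square}=\Gamma$ sees all of $T(\Gamma)$.
In particular, the members of $K(\Gamma)$ see one another, so $K(\Gamma)$ is finite by Lemma~\ref{l:noeth}.
The set $M(\Gamma)$ is finite by Lemma~\ref{l:max}.

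\begin{lemma}\label{l:tail}
If $u^{\square}=\Gamma$ and $t\in S(u)\setminus T(\Gamma)$, then $t^{\square}=\Gamma$ and $t$ contains a member of $K(\Gamma)$.
\end{lemma}
\begin{proof}
By linearity, $t$ sees every member of $\Min_\Gamma$.
If $B\in D\setminus\Gamma$ then some member of $\Min_\Gamma$ omits $B$, so $B\notin t^{\square}$.
With~(\ref{e:S}), this gives $t^{\square}=\Gamma$.
Since $\Gamma\subseteq t$, some $z\in\Min_\Gamma$ is contained in $t$.
Finally, $\Gamma\subseteq z^{\square}\subseteq t^{\square}=\Gamma$.
\end{proof}

\begin{lemma}\label{l:same}
Let $F$ be a finite set of points that includes $K(\Gamma)$ and includes $G(t)$ for all $t\in F$.
Let $u,v\in F$ be such that $u\subseteq v$ and $u^{\square}=v^{\square}=\Gamma$.
Then $u\sqsubseteq v$ holds in the restriction of $(W_c,S,\lambda)$ to $F$.
\end{lemma}
\begin{proof}
Let $Z$ consist of the identity on $F$ and the pairs $(z,t)\in K(\Gamma)\times F$ with $z\subseteq t$ and $t^{\square}=\Gamma$.
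By Lemma~\ref{l:tail}, if $x^{\square}=y^{\square}=\Gamma$, then
\begin{equation}\label{e:back}
\text{for all }y'\in S(y)\cap F\text{, there is }x'\in S(x)\cap F\text{ with }x'Zy'.
\end{equation}
Indeed, take $x'=y'$ if $y'\in T(\Gamma)$, and a member of $K(\Gamma)$ contained in $y'$ otherwise.
So $Z$ satisfies the back condition in $F$.
For a pair $(z,t)$ as above, $S(z)\subseteq T(\Gamma)\subseteq S(t)$, which gives the forth condition.
Thus $Z$ is a monotone bisimulation in $F$.

We apply Lemma~\ref{l:crit} to $u$ and $v$ in $F$, which is saturated by Lemma~\ref{l:finsat}.
Condition (1) is clear and condition (3) follows from~(\ref{e:back}).
Since $u\subseteq v$, each word of $I(u)$ is letterwise included in a word of $I(v)$, which $v$ carries within $G(v)\subseteq F$.
This gives condition (2).
\end{proof}

\section{Selection of tips}\label{s:sel}

Fix a maximal point $v_0$ omitting $A$.
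For each point $t$ and each $B\rightarrow C\in\Sigma\setminus t$, choose a maximal point that includes $t$, contains $B$ and omits $C$.
Let $H(t)$ be the finite set of the points chosen for $t$.

Let $t\subseteq v$ be points.
By Lemmas~\ref{l:can}(2) and~\ref{l:noeth}, we can choose
\begin{itemize}
\item for each $t'\in S(t)$, a last element $f_{tv}(t')$ of $\{v'\in S(v):t'\subseteq v'\}$,
\item for each $v'\in S(v)$, a last element $g_{tv}(v')$ of $\{t'\in S(t):t'\subseteq v'\}$.
\end{itemize}
Kurucz, Wolter and Zakharyaschev~\cite[Section~3]{KWZ} select last points in order to make two bisimilar linear models finite.
Dvorkin~\cite{Dvorkin} remarks that their argument adapts to monotone bisimulations.
Our additional difficulty is that every selected point calls for further linear models, with no bound known in advance on this recursion.

{\em Addresses} are the finite sequences defined as follows.
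The empty sequence $\varepsilon$ is an address, and $\Gamma_{\varepsilon}=v_0^{\square}$.
If $\alpha$ is an address, $\Gamma_\alpha\subseteq t^{\square}$, $v\in H(t)$ and $v^{\square}\neq\Gamma_\alpha$, then $\beta=\alpha(t,v)$ is an address, and $\Gamma_\beta=v^{\square}$.
In this case, $\Gamma_\beta$ properly includes $\Gamma_\alpha$.
By Lemma~\ref{l:max}, the tree of addresses has no infinite branch.

A {\em tip} is a pair $(\alpha,t)$ consisting of an address and a point.
Let $\T$ be the least set of tips closed under the following rules, where $\beta=\alpha(t,v)$ is an address.
\begin{description}
\item[(R0)] Select $(\varepsilon,m)$ for all $m\in M(\Gamma_\varepsilon)\cup K(\Gamma_\varepsilon)$.
\item[(R1)] From $(\alpha,t)$, select $(\alpha,t')$ for all $t'\in G(t)$.
\item[(R2)] From $(\alpha,t)$, select $(\beta,m)$ for all $m\in M(\Gamma_\beta)\cup K(\Gamma_\beta)$.
\item[(R3)] From $(\alpha,t)$ and $(\alpha,t')$ with $tSt'$, select $(\beta,f_{tv}(t'))$.
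\item[(R4)] From $(\beta,v')$ with $vSv'$, select $(\alpha,g_{tv}(v'))$.
\end{description}
An induction on the construction of $\T$ shows that if $(\alpha,t)\in\T$, then $\Gamma_\alpha\subseteq t^{\square}$, and $(\alpha',m)\in\T$ for all prefixes $\alpha'$ of $\alpha$ and all $m\in M(\Gamma_{\alpha'})\cup K(\Gamma_{\alpha'})$.

A {\em trace} is a sequence of tips in which each tip is a premise of a rule instance selecting the next one.

\begin{lemma}\label{l:trace}
If a finite trace leads from $(\alpha,s)$ to $(\alpha,s')$ and all its addresses extend $\alpha$ or equal $\alpha$, then $sS^{=}s'$.
\end{lemma}
\begin{proof}
We use induction on the length of the trace.
We may assume that it has at least one step and that no intermediate tip has the address $\alpha$.
A single step is an instance of (R1), so $sSs'$.

Otherwise, the trace has the form $(\alpha,s),(\beta,y),\ldots,(\beta,y'),(\alpha,s')$ with $\beta=\alpha(t,v)$, and all intermediate addresses have the prefix $\beta$.
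The last step is an instance of (R4), so $s'=g_{tv}(y')\in S(t)$.
If $s=t$, we are done.
If not, the first step is an instance of (R3) with $s\in S(t)$ and $y=f_{tv}(s)$.
Then $s\subseteq y$, and $yS^{=}y'$ by the induction hypothesis.
As $\subseteq$ is a bisimulation, there is $s''$ with $sS^{=}s''\subseteq y'$.
Now $s''\in S(t)$, so $s''S^{=}s'$ by the choice of $g_{tv}$.
\end{proof}

\begin{lemma}\label{l:finite}
$\T$ is finite.
\end{lemma}
\begin{proof}
Build $\T$ in stages, starting with (R0) and applying at each stage all rules to the tips already obtained.
Each stage is finite.
A tip that is new at stage $k+1$ has a premise that is new at stage $k$.
If $\T$ is infinite, K\"onig's Lemma therefore gives an infinite trace of pairwise distinct tips.

Suppose that this trace eventually stays among the addresses with prefix $\alpha$, and visits $\alpha$ only finitely often.
Then it eventually stays among the addresses with prefix $\beta$, for one child $\beta$ of $\alpha$.
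Since the tree of addresses has no infinite branch, there is an address $\alpha$ that is visited infinitely often and is a prefix of all but finitely many addresses of the trace.
By Lemma~\ref{l:trace}, the late visits to $\alpha$ give a sequence forbidden by Lemma~\ref{l:noeth}.
\end{proof}

\section{Finite frame property}\label{s:ffp}

Put $(\alpha,t)R'(\beta,t')$ if $\alpha=\beta$ and $tSt'$, and label $(\alpha,t)$ with $\lambda(t)$.
This turns $\T$ into a finite labelled structure.
Let $\leq'$ be its largest monotone bisimulation.
Then $(\T,\leq',R')$ is a finite linear frame, and it is reflexive if $\Lg=\LIS4.3$.
Make an atom true at $(\alpha,t)$ when it belongs to $\lambda(t)$.
This is a valuation, because $\leq'$ is monotone.

\begin{lemma}\label{l:wit}
If $(\alpha,t)\in\T$ and $v\in H(t)$, then $(\alpha,t)\leq'(\beta,v)$ for some tip $(\beta,v)\in\T$.
\end{lemma}
\begin{proof}
We have $\Gamma_\alpha\subseteq t^{\square}\subseteq v^{\square}$.
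If $v^{\square}=\Gamma_\alpha$, then $v\in M(\Gamma_\alpha)$ and $(\alpha,v)\in\T$.
Lemma~\ref{l:same}, applied to $F=\{s:(\alpha,s)\in\T\}$, gives $(\alpha,t)\leq'(\alpha,v)$.

Otherwise, $\beta=\alpha(t,v)$ is an address and $(\beta,v)\in\T$ by (R2).
Let $Z$ relate the selected tips $(\alpha,t')$ and $(\beta,v')$ when $(t',v')=(t,v)$, or when $tSt'$, $vSv'$ and $t'\subseteq v'$.
We show that $Z$ is a monotone bisimulation.

Let $(\alpha,t')Z(\beta,v')$, $(\alpha,t'')\in\T$ and $t'St''$.
Some $v''\in S(v')$ includes $t''$.
Since $v''\in S(v)$, we have $v''S^{=}f_{tv}(t'')$, hence $v'Sf_{tv}(t'')$.
The tip $(\beta,f_{tv}(t''))$ is selected by (R3), which proves the forth condition.
The back condition is proved in the same way with $g_{tv}$ and (R4).
\end{proof}

\begin{lemma}[Truth Lemma]\label{l:truth}
For all $B\in\Sigma$ and all $(\alpha,t)\in\T$, $(\alpha,t)\models B$ iff $B\in t$.
\end{lemma}
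\begin{proof}
We use induction on $B$.
Atoms, $\top$, $\bot$, $\wedge$ and $\vee$ are immediate.
For $\square$ and $\lozenge$, use Lemma~\ref{l:can}(1); the witnesses that are needed lie in $G(t)$ and are selected by (R1).

If $B\rightarrow C\in t$ and $(\alpha,t)\leq'(\beta,t')$, then $B\rightarrow C\in t'$, so $B\in t'$ implies $C\in t'$.
If $B\rightarrow C\notin t$, some $v\in H(t)$ contains $B$ and omits $C$, and Lemma~\ref{l:wit} applies.
\end{proof}

\begin{proposition}[Completeness and Finite Frame Property]\label{p:ffp}
For every formula, the following are equivalent:
\begin{enumerate}
\item it belongs to $\LIK4.3$,
\item it is valid in all linear frames,
\item it is valid in all finite linear frames.
\end{enumerate}
The same holds for $\LIS4.3$ and reflexive linear frames.
\end{proposition}
\begin{proof}
Lemma~\ref{l:sound} shows that (1) implies (2), which implies (3).
If $A\notin\Lg$, then $A$ is false at $(\varepsilon,v_0)$ in the finite model above, by Lemma~\ref{l:truth}.
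\end{proof}

\begin{proposition}\label{p:dec}
$\LIK4.3$ and $\LIS4.3$ are decidable.
\end{proposition}
\begin{proof}
Enumerate in parallel the derivations and the finite (reflexive) linear frames, and use Proposition~\ref{p:ffp}.
\end{proof}

\section{Pointer machines}\label{s:mach}

A {\em pointer machine} $\M$ consists of a finite set $Q$, an element $q_0\in Q$, two maps $\pr,\pt:Q\to\{0,1\}$, and a partial map $\delta$ from $Q\times Q$ to $Q\cup\{\star\}$, where $\star\notin Q$.
We require that $\pr(q_0)=\pt(q_0)=0$, that $\delta(q_0,q_0)$ is defined, and that $\pr(\delta(q,q'))=1-\pr(q)$ whenever $\delta(q,q')\in Q$.

The {\em run} $q_0,q_1,\ldots$ of $\M$ is given by
\[
q_{k+1}=\delta(q_k,q_{r_k}),\qquad r_k=\text{the number of }i<k\text{ with }\pt(q_i)\neq\pt(q_{i+1}).
\]
The run stops and {\em accepts} if $\delta(q_k,q_{r_k})=\star$.
It stops and {\em rejects} if $\delta(q_k,q_{r_k})$ is undefined.
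Note that $r_k\leq k$, and that $\pr(q_k)\equiv k$ and $\pt(q_k)\equiv r_k$ modulo $2$.

\begin{lemma}\label{l:insep}
No decidable set contains all accepting pointer machines and no rejecting one.
\end{lemma}
\begin{proof}
The corresponding statement is well known for Turing machines, and hence for the deterministic queue automata that simulate them.
In each move, such an automaton removes the front symbol of its queue, which is never empty, appends a word and changes its control state.

A pointer machine simulates it as follows.
Besides its two bits, an element of $Q$ records a control state and either a queue symbol or a blank.
At time $k$, the queue consists of the non-blank symbols recorded in $q_{r_k},\ldots,q_k$.
The machine first writes the initial queue.
It reads the front through the second argument of $\delta$, and removes it by flipping $\pt$.
It appends words one symbol at a time, appends a blank when it has nothing to write, and discards blanks that reach the front.
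\end{proof}

Fix a pointer machine $\M$.
Its set of {\em letters} is
\[
\Lambda=\{e\}\cup\{(q,q'):\delta(q,q')\text{ is defined and }\pr(q')=\pt(q)\}.
\]
The run determines the letters $\ell_0=e$ and $\ell_{k+1}=(q_k,q_{r_k})$, as long as it does not reject.
We define three {\em projections} $\pi_i:\Lambda\to Q\cup\{\star\}$ and three {\em parities} $\rho_i:\Lambda\to\{0,1\}$.
For $e$, all projections are $q_0$ and all parities are $0$.
For $\ell=(q,q')$,
\[
\begin{array}{lll}
\pi_0(\ell)=\delta(q,q'),&\pi_1(\ell)=q,&\pi_2(\ell)=q',\\
\rho_0(\ell)=1-\pr(q),&\rho_1(\ell)=\pr(q),&\rho_2(\ell)=\pr(q')=\pt(q).
\end{array}
\]
Thus $\rho_i(\ell)=\pr(\pi_i(\ell))$ unless $\pi_i(\ell)=\star$.

\section{Encoding of runs}\label{s:enc}

Fix $n\geq2$.
Let $\Theta$ be a finite set of atoms.
A world $x$ of a model is {\em $\Theta$-coloured} if each of its successors satisfies exactly one atom of $\Theta$, called its {\em colour}.
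This means that $\square\bigvee\Theta$ is true at $x$ and that $\lozenge(p\wedge p')$ is false at $x$ for all distinct $p,p'\in\Theta$.

A {\em classical formula} over $\Theta$ is built with Boolean connectives, $\square$ and $\lozenge$, and is evaluated classically along $R$.
On the successors of a $\Theta$-coloured world, it is equivalent to an implication-free formula of our language.
To obtain that formula, push negations down to the atoms and replace each negated atom by the disjunction of the other atoms of $\Theta$.

Let $\sigma$ be a new symbol.
Let $\Theta_0$ consist of an atom $o$ and atoms $a^j_\ell$, for $j\in\{1,2\}$ and $\ell\in\Lambda\cup\{\sigma\}$.
Consider the following conditions on a world $x$.
They concern the worlds of $R(x)$ only.
\begin{description}
\item[(P0)] $x$ is $\Theta_0$-coloured.
\item[(P1)] The colours $a^1_\sigma$ and $a^2_\sigma$ occur.
\item[(P2)] A world of colour $a^j_\sigma$ sees only colours $a^j_m$ with $m\in\Lambda\cup\{\sigma\}$. A world of colour $a^j_\ell$ with $\ell\in\Lambda$ sees only colours $a^j_m$ with $m\in\Lambda$.
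\item[(P3)] A world of colour $a^1_e$ sees only this colour. A world of colour $a^1_\ell$ with $\ell\in\Lambda\setminus\{e\}$ sees some colour $a^1_m$ with $m\in\Lambda$ and $\rho_0(m)\neq\rho_0(\ell)$.
\item[(P4)] Each world of colour $a^1_\sigma$ sees a world of colour $a^1_{\ell_1}$ that sees only the colours $a^1_{\ell_1}$ and $a^1_e$.
\end{description}

A {\em link} is one of the four tuples $c=(j,j',\pi,\pi')$ given by
\[
(1,2,\pi_0,\pi_1),\qquad(1,2,\pi_1,\pi_0),\qquad(1,2,\pi_2,\pi_0),\qquad(2,1,\id,\id).
\]
The maps $\pi$ and $\pi'$ go from $\Lambda$ to a set $\Omega$, which is $Q\cup\{\star\}$ for the first three links and $\Lambda\cup\{\star\}$ for the last.
Each link has its own set $\Theta_c$ of new atoms.
It consists of an atom $o_c$, the {\em dummy} colours $d_2,\ldots,d_n$, and the {\em main} colours $b_\omega$ for $\omega\in\Omega$.
Consider the following conditions on a world $y$, which concern the worlds of $R(y)$ only.
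\begin{description}
\item[(C0)] $y$ is $\Theta_c$-coloured.
\item[(C1)] Each $d_i$ occurs, and a world of colour $d_i$ sees only this colour. A world of main colour sees only main colours. A world of main colour other than $b_\star$ does not see $b_\star$.
\item[(C2)] A world satisfying $a^j_\sigma$ has a main colour, and a world satisfying $a^{j'}_\sigma$ has the colour $b_\star$.
\item[(C3)] For $\ell\in\Lambda$, a world of colour $b_\omega$ satisfies $a^j_\ell$ only if $\pi(\ell)=\omega$, and satisfies $a^{j'}_\ell$ only if $\pi'(\ell)=\omega$.
\end{description}

Conditions (P1)--(P4) and (C1) are conjunctions of classical formulas of the form $\square\theta$ or $\lozenge\theta$.
Given (C0), conditions (C2) and (C3) say that certain formulas $\lozenge(p\wedge p')$, with $p\in\Theta_0$ and $p'\in\Theta_c$, are false.
Hence we can compute implication-free formulas $\Phi_0,\Psi_0,\Phi_c,\Psi_c$ with the following properties.
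Conditions (P0)--(P4) hold at $x$ iff $x\models\Phi_0$ and $x\not\models\Psi_0$.
Conditions (C0)--(C3) for $c$ hold at $y$ iff $y\models\Phi_c$ and $y\not\models\Psi_c$.
Put
\[
A_\M\ =\ \Phi_0\rightarrow\Psi_0\vee\bigvee_c(\Phi_c\rightarrow\Psi_c).
\]

\begin{lemma}\label{l:accept}
If $\M$ accepts, then $A_\M$ is refuted in a finite frame in which $R$ is a partial order of width at most $n$.
\end{lemma}
\begin{proof}
Let $N$ be such that $\pi_0(\ell_N)=\star$, and put $\ell_{N+1}=\sigma$.
The relation $R$ is the reflexive and transitive order of a forest of five trees.

The lower tree has a root $x$ of colour $o$ and two branches $x^j_{N+1}R\cdots Rx^j_0$, for $j\in\{1,2\}$.
The world $x^j_k$ has the colour $a^j_{\ell_k}$.

For each link $c=(j,j',\pi,\pi')$, there is an upper tree.
It has a root $y_c$ of colour $o_c$, $n-1$ one-world branches of colours $d_2,\ldots,d_n$, and a main branch $y_JR\cdots Ry_0$ in which $y_J$ has the colour $b_\star$.
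For the first three links, $J=N$ and $y_i$ has the colour $b_{q_i}$ for $i<J$.
For the last link, $J=N+1$ and $y_i$ has the colour $b_{\ell_i}$ for $i<J$.

For $0\leq k\leq N+1$, put $k^{-}=\max(k-1,0)$ and
\[
\varphi_{\pi_0}(k)=\min(k,N),\quad\varphi_{\pi_1}(k)=k^{-},\quad\varphi_{\pi_2}(k)=r_{\min(k^{-},N-1)},\quad\varphi_{\id}(k)=k.
\]
Each of these maps starts at $0$ and increases by $0$ or $1$ at each step.
For $k\leq N$, the worlds $y_{\varphi_\pi(k)}$ and $y_{\varphi_{\pi'}(k)}$ have the colours $b_{\pi(\ell_k)}$ and $b_{\pi'(\ell_k)}$.
Moreover, $\varphi_{\pi'}(N+1)=J$.

Let $\leq$ consist of the identity and, for each link, of the pairs
\[
x\leq y_c,\qquad x^j_k\leq y_{\varphi_\pi(k)},\qquad x^{j'}_k\leq y_{\varphi_{\pi'}(k)},\qquad x^1_0\leq\text{each dummy world}.
\]
All strict pairs go from the lower tree to an upper tree, so $\leq$ is a partial order.
It is a bisimulation by the properties of the maps $\varphi$.
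In particular, the back condition for $(x,y_c)$ holds because $\varphi_{\pi'}$ is onto $\{0,\ldots,J\}$.

Make each atom true at the worlds having it as their colour and at all worlds $\leq$-above these.
Then (P0)--(P4) hold at $x$ and (C0)--(C3) hold at each $y_c$.
So $x\not\models A_\M$.
\end{proof}

\section{Undecidability}\label{s:undec}

Until the end of Lemma~\ref{l:reject}, we work in a model in which $A_\M$ is false at a world satisfying all substitution instances of $\bw_n$.
There are then a world $x$ satisfying (P0)--(P4) and, for each link $c$, a world $y_c\geq x$ satisfying (C0)--(C3).
By heredity, all instances of $\bw_n$ are true at each $y_c$.

For $j\in\{1,2\}$, choose $x_j\in R(x)$ of colour $a^j_\sigma$.
Let $U_j$ be the set of the successors of $x_j$ whose colour is not $a^j_\sigma$.
By (P2), $U_j$ is closed under $R$, and each $t\in U_j$ has a colour $a^j_\ell$ with $\ell\in\Lambda$.
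We call $\ell$ the letter of $t$, and we apply projections and parities to $t$ through its letter.
A map $\pi:\Lambda\to\Omega$ turns $U_j$ into a classical model, in which $t$ satisfies exactly the atom $b_{\pi(t)}$.
Truth in that model is called truth {\em under $\pi$}.

The following lemma is the only place where $\bw_n$ is used.
The dummy colours use up all the available width but one unit, so the copies of $U_1$ and $U_2$ seen from $y_c$ cannot be kept apart.

\begin{lemma}\label{l:link}
Let $c=(j,j',\pi,\pi')$ be a link and $\theta$ a classical formula over its main colours.
If $\theta$ is true under $\pi$ at some $t\in U_j$ with $\pi(t)\neq\star$, then $\theta$ is true under $\pi'$ at some world of $U_{j'}$.
\end{lemma}
\begin{proof}
Let $Y$ be the set of the successors of $y_c$ having a main colour.
It is closed under $R$ by (C1).
By confluence and (C3), the restriction of $\leq$ to $U_j\times Y$ is a bisimulation relating $u$ only to worlds of colour $b_{\pi(u)}$.
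The same holds for $U_{j'}$ and $\pi'$.
Classical formulas are invariant under these two bisimulations.

By forward confluence, there are $w,w'\in R(y_c)$ with $x_j\leq w$ and $x_{j'}\leq w'$.
By (C2), $w\in Y$ and $w'$ has the colour $b_\star$.
Put $\theta_0=\theta\wedge\bigvee_{\omega\neq\star}b_\omega$.
Some successor of $w$ is $\leq$-above $t$, and it satisfies $\theta_0$.

Suppose that no successor of $w'$ satisfies $\theta_0$.
Let $\theta_1$ be the classical formula $b_\star\wedge\neg\lozenge\theta_0$, and put $\theta_i=d_i$ for $2\leq i\leq n$.
Each of $\theta_0,\ldots,\theta_n$ holds at a successor of $y_c$.
Substitute their implication-free equivalents in $\bw_n$.
We obtain $i\neq k$ and a successor of $y_c$ satisfying $\theta_i\wedge(\theta_k\vee\lozenge\theta_k)$.
But the $\theta_i$ are pairwise incompatible, $\theta_1$ excludes $\lozenge\theta_0$, and (C1) excludes all other cases.

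So some $w''\in R(w')$ satisfies $\theta_0$.
By downward confluence, $t'\leq w''$ for some $t'\in R(x_{j'})$.
Since the colour of $w''$ is not $b_\star$, (C2) gives $t'\in U_{j'}$.
Hence $\theta$ is true at $t'$ under $\pi'$.
\end{proof}

Put $U=U_1$.
For $t\in U$ and $i\in\{0,1,2\}$, an {\em $i$-chain of length $m$ from $t$} is a chain $t=t_0Rt_1R\cdots Rt_m$ in which consecutive worlds have different parities $\rho_i$.
Let $h_i(t)\in\mathbb{N}\cup\{\infty\}$ be the supremum of the lengths of the $i$-chains from $t$.
By transitivity, $h_i$ does not increase along $R$.

\begin{lemma}\label{l:heights}
Let $t\in U$.
\begin{enumerate}
\item If the letter of $t$ is $e$ then $h_0(t)=h_1(t)=0$. Otherwise, $h_0(t)=h_1(t)+1$.
\item If $i\in\{1,2\}$ and $h_i(t)$ is finite, then some $t'\in U$ has $h_0(t')=h_i(t)$ and $\pi_0(t')=\pi_i(t)$.
\item If $h_0(t)$ is finite and $\pi_0$ does not take the value $\star$ on $R^{=}(t)$, then some $t'\in U$ has $h_1(t')=h_0(t)$.
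\end{enumerate}
\end{lemma}
\begin{proof}
(1) The first claim follows from (P3).
Suppose the letter of $t$ is not $e$.
In a $0$-chain or a $1$-chain from $t$, only the last world can have the letter $e$, and $\rho_1=1-\rho_0$ on all other letters.
Deleting the last world of a $0$-chain of positive length therefore leaves a $1$-chain.

Conversely, let $t_0,\ldots,t_m$ be a $1$-chain from $t$.
If the letter of $t_m$ is not $e$, this is a $0$-chain, and (P3) extends it by one step.
Otherwise, $t_0,\ldots,t_{m-1}$ is a $0$-chain with $\rho_0(t_{m-1})=0$.
Then (P3) extends it twice, since a world with $\rho_0=1$ does not have the letter $e$.
In both cases, we get a $0$-chain of length $m+1$.

(2) and (3) For $k\in\mathbb{N}$ and $q\in Q$, there is a classical formula saying that the present colour is $b_q$, that no successor has the colour $b_\star$, and that the longest chain from the present world along which $\pr$ alternates has length $k$.
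Apply Lemma~\ref{l:link} to this formula, with the link $(1,2,\pi_i,\pi_0)$ for (2) and the link $(1,2,\pi_0,\pi_1)$ for (3).
This gives a world with the required properties, but in $U_2$.
These properties are expressed by a classical formula about letters, so the link $(2,1,\id,\id)$ gives such a world in $U$.
\end{proof}

\begin{lemma}\label{l:reject}
If $\M$ does not accept, then $\M$ does not reject and $U$ is infinite.
\end{lemma}
\begin{proof}
We show by induction on $k$ that $q_k$ is defined, that $h_0$ takes the value $k$ on $U$, and that all $t\in U$ with $h_0(t)=k$ have the letter $\ell_k$.

By (P3) and (P4), $h_0$ takes the values $0$ and $1$.
By Lemma~\ref{l:heights}(1), the worlds with $h_0=0$ have the letter $e$.
This settles the case $k=0$.

Assume the claim up to $k$.
Then $h_0(t)=i\leq k$ implies $\pi_0(t)=q_i$.
If $k\geq1$, Lemma~\ref{l:heights}(3) gives a world with $h_1=k$, and this world has $h_0=k+1$ by Lemma~\ref{l:heights}(1).
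So $h_0$ takes the value $k+1$ in all cases.

Let $t$ be any world of $U$ with $h_0(t)=k+1$.
Its letter is not $e$ and $h_1(t)=k$.
By Lemma~\ref{l:heights}(2), $\pi_1(t)=q_k$, and hence $\rho_2(t)=\pt(q_k)$.
Thus $\rho_2$ is now known on all worlds with $h_0\leq k+1$.
It equals $\pt(q_i)$ when $h_0=i+1$, and it equals $0=\pt(q_0)$ when $h_0=0$.

Along any chain from $t$, $h_0$ does not increase.
Along a $0$-chain of length $k+1$ from $t$, it takes all the values $k+1,\ldots,0$.
Therefore $h_2(t)$ is the number of changes in the sequence $\pt(q_0),\ldots,\pt(q_k)$, which is $r_k$.
Since $r_k\leq k$, Lemma~\ref{l:heights}(2) gives $\pi_2(t)=q_{r_k}$.

So the letter of $t$ is $(q_k,q_{r_k})$.
This pair is in $\Lambda$, so $\delta$ is defined on it.
Its value is not $\star$, because $\M$ does not accept.
Hence $q_{k+1}$ is defined and the letter of $t$ is $\ell_{k+1}$.
\end{proof}

Let $\mathbf{Fin}_n$ be the set of the formulas valid in all finite frames in which $R$ is a partial order of width at most $n$.

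\begin{proposition}[Undecidability]\label{p:undec}
Let $n\geq2$ and let $\Lg$ be a logic such that $\LIK4\BW_n\subseteq\Lg\subseteq\mathbf{Fin}_n$.
Then $\Lg$ is undecidable.
If $\Lg$ is recursively enumerable, then it lacks the finite frame property.
\end{proposition}
\begin{proof}
If $\M$ accepts, then $A_\M\notin\Lg$ by Lemma~\ref{l:accept}.

Suppose $\M$ rejects and $A_\M\notin\LIK4\BW_n$.
For each finite conjunction $B$ of instances of $\bw_n$, we have $B\rightarrow A_\M\notin\LIK4$.
By the completeness of $\LIK4$, some world of some model satisfies $B$ and falsifies $A_\M$.
Models and the truth of each formula are first-order definable.
By compactness, some world satisfies all instances of $\bw_n$ and falsifies $A_\M$.
This contradicts Lemma~\ref{l:reject}.
So $A_\M\in\Lg$ whenever $\M$ rejects, and $\Lg$ is undecidable by Lemma~\ref{l:insep}.

Now suppose that $\Lg$ is recursively enumerable and has the finite frame property.
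If $\M$ does not accept, Lemma~\ref{l:reject} shows that no finite frame validating $\Lg$ refutes $A_\M$, so $A_\M\in\Lg$.
Thus $A_\M\in\Lg$ iff $\M$ does not accept.
The set of accepting machines and its complement are then both recursively enumerable, against Lemma~\ref{l:insep}.
\end{proof}

\begin{proposition}\label{p:main}
For all $n\geq1$, the following are equivalent:
\begin{enumerate}
\item the logic $\Lg_n$ of the frames of width at most $n$ is decidable,
\item $\Lg_n$ has the finite frame property,
\item $n=1$.
\end{enumerate}
The same holds for the logic of the reflexive frames of width at most $n$.
\end{proposition}
\begin{proof}
For $n=1$, use Propositions~\ref{p:ffp} and~\ref{p:dec}.
For $n\geq2$, both logics lie between $\LIK4\BW_n$ and $\mathbf{Fin}_n$, by Lemma~\ref{l:sound}.
They are recursively enumerable, since their classes of frames are defined by first-order sentences.
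So Proposition~\ref{p:undec} applies.
\end{proof}

\end{document}
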